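# The Round Complexity of Federated Trie Discovery with Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

The TrieHH algorithm of Zhu, Kairouz, McMahan, Sun and Li learns the popular prefixes of length-$L$ sequences in $L$ rounds, and its authors asked whether interactivity is necessary. We answer this question in the shuffle model, with every user taking part in at most one round. Among protocols with communication sublinear in the population size $n$, finding all prefixes held by at least $\tau$ users takes $\Theta\big(1+\log\frac{\log L}{\log\tau}\big)$ rounds, for every $\tau$ above a polylogarithmic floor. The lower bound shows that $R$ rounds force $\tau=\Omega(L^{1/2^R})$, even if each user sends $n/(\sqrt L\ln n)$ messages of arbitrary length. It assumes privacy only against the server, with no dropouts or collusion. The upper bound is a new protocol that replaces the threshold by roughly its square root every four rounds, using a threshold gate built from shuffled messages alone. We also show that the optimal threshold is $\tilde\Theta(\sqrt L/\varepsilon)$ in one round, and $\tilde\Theta(\sqrt q/\varepsilon)$ with interaction when each user holds $q$ words.

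## 1 Introduction

A service provider often wants to know which strings are common among its users without collecting the strings themselves. TrieHH [1] does this by growing a trie of popular prefixes. In each round a new sample of users votes on one more character, and extensions with too few votes are discarded. The output is differentially private (DP), but the server must be trusted to apply the threshold. Both the number of rounds and the count needed for discovery grow linearly with the sequence length $L$.

Zhu et al. [1] asked whether the interaction is necessary. They also asked whether a shuffler or a secure computation could take over the trusted step. We study the two questions together. Messages pass through a shuffler [2, 3], and everything the server sees must be DP. As is typical in federated systems, a user appears once and is then gone.

Two known results make a lower bound difficult. With enough communication, one round of shuffling can implement any central DP algorithm [9]. The standard lower bounds for many-message protocols avoid this by assuming *robustness*, meaning privacy even when a constant fraction of users drops out [5, 6]. They say nothing about a protocol that is private only against the server.

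**Contributions** We determine, up to a constant factor, the number of rounds needed to discover the trie with sublinear communication and no robustness assumption (Corollary 1). Table 1 summarizes the bounds.

| Setting | Rounds | Threshold $\tau$ | Source |
|---|---|---|---|
| TrieHH, trusted thresholding | $L$ | $\tilde O(L/\varepsilon)$ | [1] |
| Shuffle, optimal | $1$ | $\tilde\Theta(\sqrt L/\varepsilon)$ | Theorems 1, 2 |
| Shuffle, lower bound | $R$ | $\Omega(L^{1/2^R})$ | Theorem 3 |
| Shuffle, upper bound | $4j+1$ | $\tilde O(L^{1/2^{j+1}}/\varepsilon^2)$ | Theorem 1 |

*Table 1: Count needed for a prefix to be discovered. Our protocols send $\mathrm{poly}(L,1/\varepsilon,\log(n/\delta))$ bits per user. Our lower bounds allow $n/\mathrm{poly}(L,1/\varepsilon,\log n)$ messages per user.*

Thus interactivity is necessary, and every constant number of rounds leaves a threshold polynomial in $L$. On the other hand, $O(\log\log L)$ rounds give a polylogarithmic threshold. This is exponentially fewer rounds than a binary search over prefix lengths would use.

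Both bounds come from the same square root. If about $M$ users hold a prefix, the number of them in the next round can be predicted to within about $\sqrt M$, and no better. Our protocol uses the prediction to build a threshold gate of resolution $\sqrt M$. Our lower bound hides a smaller group of users inside the unpredictable part.

**Related work** With a trusted curator, popular nodes of a tree can be found with very mild dependence on its height [19, 20]. The sequential shuffle model that we use was formalized in [4].

Balcer et al. [5] and Cheu and Ullman [6] prove lower bounds for robust shuffle protocols. Our hybrid argument follows the pattern of [6]. Asi et al. [21] prove lower bounds for algorithms restricted to noisy sums.

Without robustness, Chen et al. [7] and Beimel et al. [8] exploit the fact that a user's $m$ messages can be located in the transcript with $O(m\log n)$ bits. Their bounds become trivial once $m$ exceeds the length of a user's input. We use the same fact but spread its cost over the whole population, which allows $m$ to be nearly linear in $n$. This is close in spirit to the Nečiporuk-type bound of Ball et al. [11] for garbling schemes. Beimel et al. also separate one round from two, either for few messages or against large coalitions. Our choice of nested blocks is borrowed from round elimination [12].

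Our protocol uses several known parts: hashed counters with anonymous noise [13, 14], privacy from sampling a popular item [1, 15], and split-and-mix summation [16, 17]. Our gate is a two-sided version of the rank-based encoding of a capped sum by Halevi et al. [10]. The new ingredients are to calibrate the gate with the previous round, and to apply it only where a popular branch splits.

## 2 Preliminaries

**Model and notation** There are $n\ge16$ users, each holding a word in $\{0,1\}^L$ with $L\ge2$. We write $x_{\le a}$ for the prefix of $x$ of length $a$, and $c(v)$ for the number of users whose word has prefix $v$.

In an $R$-round protocol, public coins partition the users into $R$ *cohorts*. In round $r$, each user of cohort $r$ sends a finite multiset of finite strings, called messages. Their distribution may depend on the user's identity and word, the public coins, and the earlier rounds. The shuffler publishes the multiset union of the round's messages. The *transcript* $\Pi$ consists of the public coins and these $R$ multisets.

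We let $m\ge1$ bound the expected number of messages of a user, for every word and history. The lower bounds do not restrict message length or computation. The upper bounds count the bits sent by users and take public hash functions to be fully random.

The server computes a set of strings from $\Pi$. The protocol has *threshold* $\tau\in\mathbb N$ if, for every dataset and every string $v$:

- when $c(v)\ge\tau$, it outputs $v$ with probability at least $0.9$;
- when $c(v)=0$, it outputs $v$ with probability at most $0.1$.

**Differential privacy** A protocol is $(\varepsilon,\delta)$-DP if, for all datasets $\mathcal D,\mathcal D'$ that differ in the data of one user and all events $E$,
$$\Pr[\Pi(\mathcal D)\in E]\le e^\varepsilon\Pr[\Pi(\mathcal D')\in E]+\delta .$$
The probability includes the public coins. Throughout, $0<\varepsilon\le1$ and $0<\delta\le0.1$. We set $\Lambda=\ln\frac{nLq}{\varepsilon\delta}$, where $q$ is the number of words per user.

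**Paper organization** Section 3 treats one word per user ($q=1$) and gives the protocol, its guarantees and the lower bounds. Section 4 treats several words per user, and Section 5 lists open questions. Full proofs are in the supplementary material.

## 3 Single Sequence per User

We begin with an example. Suppose an earlier round has shown that $10{,}000\pm100$ users of the next cohort share a prefix $g$. Imagine a gate that shows only random noise once $9{,}800$ users have jammed it. If all these users are asked to jam it, it opens only when roughly $200$ of them abstain. The server can add jammers, but it cannot remove any.

Now give the gate two sides, both of which must be open, and attach it to a stretch $(a,b]$ of positions. Users with the same prefix of length $a$ share a gate. Each may abstain only on one side, chosen by a hash of their prefix of length $b$. If the users agree throughout the stretch, one side has no abstainers and nothing is revealed. The gate opens only where many users part ways. This happens few times along any one word, however long the word is.

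Formally, fix a prime field $\mathbb F$ with $\ln|\mathbb F|=\Theta(\Lambda)$. A *gate of capacity $d$* is a $d^2\times d^2$ matrix over $\mathbb F$, initially zero, with rows indexed by pairs $(i_0,i_1)\in[d]^2$. To *jam side* $s\in\{0,1\}$, draw uniform $\alpha\in\mathbb F^d$ and $W\in\mathbb F^{d\times d^2}$, and add $\alpha_{i_s}W_{i_{1-s},l}$ to each entry $((i_0,i_1),l)$. The gate is *open* if the final matrix is singular.

A *dyadic interval* of scale $s$, for $0\le s\le\lceil\log_2L\rceil$, is a nonempty interval $(t2^s,\min\{(t+1)2^s,L\}]$ with $t\ge0$ an integer.

We use two subroutines, given in Appendix B, in which each user supplies at most $k$ strings. The one-round routine Estimate($k$) gives estimates $\hat c(\cdot)$ of the counts within its cohort, with error $\Delta_k=O(\sqrt k\Lambda^2/\varepsilon)$. The two-round routine Discover($k$) lists all strings supplied by at least $6R\Delta_k$ users of the population. Below, $C_1\ll C_2\ll C_3\ll C_4$ are absolute constants and $\Gamma=C_4\Lambda^4/\varepsilon$.

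> **Algorithm 1: Trie discovery in $R=4j+1$ rounds**
>
> 1. Assign each user independently to a uniformly random cohort.
> 2. Run Estimate($L$) on all nonempty prefixes. Grow a trie $\mathcal T$ from the root, adding a child $v$ whenever $\hat c(v)>\Delta_L$.
> 3. For $t=1,\dots,j$, set $\mathcal T\leftarrow\text{Refine}(\mathcal T,\ \Gamma^2L^{1/2^t})$.
> 4. Return $\mathcal T$.

> **Algorithm 2: Refine($\mathcal T,M$), four rounds**
>
> Let $\theta=\lceil C_2\Lambda^2\sqrt M/\varepsilon\rceil$. A user's *exit* is the shortest prefix of their word outside $\mathcal T$, if there is one.
>
> 1. **Round 1.** Run Estimate($1$) on the exits. Put $d_g=\lfloor\frac32\hat c(g)\rfloor-2\theta$. Call $g$ *active* if $\theta\le d_g\le2M$.
> 2. **Round 2.** Do the following separately for each active $g$, among the cohort's users with exit $g$.
>    - Each dyadic interval $(a,b]$ with $a\ge|g|$ has $\lceil C_1\Lambda\rceil$ *tests*. Each test has $H$ gates of capacity $d_g$, where $H$ is $\lceil M^2\rceil$ times the number of tests. It also has fresh public hash functions $h$ into $[H]$ and $\sigma$ into $\{0,1\}$.
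>    - In each test, a user with word $x$ is *assigned* to side $\sigma(x_{\le b})$ of gate $h(x_{\le a})$. The user abstains there with probability $1/2$, independently across tests, and jams every side of every gate on which they do not abstain.
>    - With probability $1/2$ the user also submits a second, *blank* contribution, which jams everything.
>    - Contributions are summed entry by entry using split-and-mix. Messages are tagged by $g$, the gate and the entry.
> 3. For each active $g$, *mark* the length $L$ and the left endpoint $a$ of every interval with an open gate. Keep at most $k=\lceil C_3\Lambda M\rceil$ marks.
> 4. **Rounds 3 and 4.** Run Discover($k$), with each user supplying their prefixes at the lengths marked for their exit. Add all prefixes of the listed strings to $\mathcal T$.

**Privacy and utility guarantees** Each call to Refine reduces the threshold from $M$ to $\Gamma\sqrt M$.

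**Theorem 1.** *Let $0\le j\le\lceil\log_2\log_2L\rceil$. Algorithm 1 is $(\varepsilon,\delta)$-DP, and each user sends $\mathrm{poly}(L,\Lambda,1/\varepsilon)$ bits in expectation. With probability at least $1-\delta$, its output contains no string of count zero and contains every prefix of count at least*
$$\tau=O\big(\Lambda^8\varepsilon^{-2}L^{1/2^{j+1}}\big).$$
*For $j=0$, one can take $\tau=O(\Lambda^2\sqrt L/\varepsilon)$.*

*Proof sketch.* A gate reveals something only if at least $\theta$ users are assigned to each side. A given user meets $\tilde O(M/\theta)$ such gates, and random abstention gives each of them noise of order $\sqrt\theta$. The privacy loss is therefore $\tilde O(\sqrt M/\theta)$. For utility, the positions after a popular prefix are covered by $O(\log L)$ dyadic intervals. Either its holders split in one of them, which opens a gate, or most of them share a complete word.

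**Lower bounds** The one-round guarantee is optimal up to logarithmic factors, unless each user's communication grows with the population.

**Theorem 2.** *Let $L\ge100\log_2n$. Every one-round $(\varepsilon,\delta)$-DP protocol with threshold $\tau\le n/16$ satisfies*
$$L\le800\,\tau^2\Big(\varepsilon^2+\delta(L+1)+\frac{32\,\tau m\ln n}{n}\Big).$$
*In particular, if $\delta\le\varepsilon^2/L$, then either $\tau=\Omega(\sqrt L/\varepsilon)$ or $m=\Omega\big(nL/(\tau^3\ln n)\big)$.*

For a threshold that is polylogarithmic and far below $\sqrt L/\varepsilon$, each user must therefore send about as many messages as there are bits in the entire dataset. Our main lower bound covers any number of rounds.

**Theorem 3.** *Let $L\ge100\log_2n$ and $\delta\le1/L$. Every $R$-round $(\varepsilon,\delta)$-DP protocol with $m\le n/(\sqrt L\ln n)$ has threshold*
$$\tau\ge2^{-21}L^{1/2^R}.$$

*Proof sketch.* Revealing the messages of $t$ users adds only $O(tm\ln n)$ nats to the transcript, so a typical other user stays private. Those $t$ users can then be deleted and replaced by users of our choice. This shows that one round learns little about a random block of a planted prefix.

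To iterate, we plant many groups, each a chain of nested prefixes. Along a chain, the number of users falls roughly to its square root at each step. Each level is then hidden in the sampling noise of the level above it, and a round can advance only one level.

**Corollary 1.** *There is an absolute constant $c>0$ with the following property. Fix $\varepsilon$, let $\delta=n^{-2}$, and let $n$ be sufficiently large. Suppose $\ln^{17}n\le\tau\le L\le n^c$, and put $\rho=\log_2(\ln L/\ln\tau)$. Then the least number of rounds in which threshold $\tau$ is achievable with $m\le\sqrt n$ lies between $\rho-1$ and $4\rho+5$.*

**Remarks** First, some bound on $m$ is needed in Theorems 2 and 3, because of [9]. Second, these theorems concern the trie of popular prefixes, which is the object TrieHH returns. If only complete words are wanted, Discover($1$) finds them in two rounds with threshold $O(\Lambda^2/\varepsilon)$, and we do not settle the one-round case. Third, Algorithm 1 relies on random cohorts and on all users following the protocol. It is not robust to dropouts, and its communication is a large polynomial.

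## 4 Multiple Sequences per User

Now let each user hold a tuple of $q$ words. TrieHH has a user vote with one randomly chosen word, which costs a factor $q$ in the number of holders needed. Discover($q$) reduces this factor to $\sqrt q$. The next theorem shows that further interaction does not help, even when there is only one popular word.

**Theorem 4.** *There is a two-round $(\varepsilon,\delta)$-DP protocol with $\mathrm{poly}(q,L,\Lambda,1/\varepsilon)$ expected bits per user that, with probability $1-\delta$, lists every word held by at least $C\Lambda^2\sqrt q/\varepsilon$ users, for an absolute constant $C$, and no absent word.*

*Conversely, let $2^L\ge32(nq)^2$ and $\tau\le n/16$. Consider datasets in which one word is held by at least $\tau$ users and no other word occurs twice. Suppose an $(\varepsilon,\delta)$-DP protocol, with any number of rounds, outputs that word with probability $0.9$ on every such dataset. Then*
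$$q\le50\,\tau^2\Big(\varepsilon^2+\delta(qL+1)+\frac{32\,\tau m\ln n}{n}\Big).$$

A trusted curator solves this promise problem with $\tau=O(\log(1/\delta)/\varepsilon)$, by testing the gap between the two largest counts [22].

## 5 Conclusion and Open Questions

We have shown that private trie discovery with sublinear communication needs interaction, and that the required number of rounds is doubly logarithmic in the sequence length. It remains to determine (a) whether each square root can be gained in one round instead of four, (b) whether the gate can be made cheap enough to deploy, and (c) the best one-round threshold for complete words with polynomial communication.

---

# Supplementary Material

## A Proofs of the Lower Bounds

Fix an $(\varepsilon,\delta)$-DP protocol with finite input set $\mathcal X$, and put
$$\iota=\varepsilon^2+\delta(1+\ln|\mathcal X|),\qquad\beta=2m\ln n .$$
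Information is measured in nats. For a channel $K$ and a distribution $Q$, we write $KQ$ for the output law and $I(Q;K)$ for the mutual information between input and output. Let $U_\pi$ be uniform on the words with prefix $\pi$, and let $U$ be uniform on $\mathcal X$.

Lemma 1 shows that a few users' messages reveal little about a typical other user. Lemma 2 turns this into a bound on what one round can distinguish. Lemma 3 splits the available information among blocks of positions.

**Lemma 1.** *Let the inputs $X_1,\dots,X_n$ be independent, with $X_i$ uniform on a subset of $\mathcal X$ for each $i\in S$. Let $Y_T$ be the multiset of messages sent by a set $T$ of users, each tagged with its round. Then*
$$\sum_{i\in S}I(X_i;\Pi,Y_T)\le\iota|S|+\beta|T| .$$

*Proof.* Fix $i\in S$ and all other inputs. Let $P_x$ be the law of $\Pi$ when $X_i=x$, let $\bar P$ be its average over $X_i$, and let $f=dP_x/d\bar P\le|\mathcal X|$. Privacy gives
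$$\mathbb E_{\bar P}(f-e^\varepsilon)_+\le\delta,\qquad\mathbb E_{\bar P}(1-e^\varepsilon f)_+\le\delta .$$
The convex function $\varphi(t)=t\ln t-t+1$ is at most $\varepsilon^2$ on $[e^{-\varepsilon},e^\varepsilon]$. It also satisfies $\varphi(0)=1$ and $\varphi'(t)=\ln t$. Hence
$$\varphi(f)\le\varepsilon^2+(f-e^\varepsilon)_+\ln|\mathcal X|+(1-e^\varepsilon f)_+ .$$
So $\mathrm{KL}(P_x\|\bar P)=\mathbb E_{\bar P}\varphi(f)\le\iota$. By independence and the chain rule,
$$I(X_S;\Pi)\le\sum_{i\in S}I(X_i;\Pi\mid X_{-i})\le\iota|S| .$$

The transcript determines the multiset $Y$ of all tagged messages, and $Y_T\subseteq Y$. Summing over submultisets, $\sum_{A\subseteq Y}n^{-|A|}\le(1+1/n)^{|Y|}$. For nonempty $T$, Gibbs' inequality therefore gives
$$H(Y_T\mid\Pi)\le\mathbb E|Y_T|\ln n+\mathbb E|Y|/n\le m|T|\ln n+m\le\beta|T| .$$
Finally, independence gives $\sum_{i\in S}I(X_i;\Pi,Y_T)\le I(X_S;\Pi,Y_T)\le I(X_S;\Pi)+H(Y_T\mid\Pi)$. ∎

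Consider a mixture
$$P=\eta Q_0+\sum_gw_gV_g+(1-\eta-w)P',\qquad w=\sum_gw_g,\quad\eta<1,$$
where each $V_g$ is uniform on a subset of $\mathcal X$. Let $P[Q]$ be $P$ with the component $Q_0$ replaced by $Q$. Let $\Pi_r(Q)$ be the law of the transcript through round $r$ when cohorts $1,\dots,r-1$ draw i.i.d. inputs from $P$ and cohort $r$ draws from $P[Q]$.

**Lemma 2.** *There is a channel $K$, depending only on the protocol and on $(P,\eta,Q_0)$, such that*

*(a) $\sum_gw_g\,I(V_g;K)\le w\iota+\eta\beta$;*

*(b) $\sum_{r=1}^R\mathrm{TV}(\Pi_r(Q),\Pi_r(Q'))\le\eta n\,\mathrm{TV}(KQ,KQ')$ for all $Q,Q'$.*

*Proof.* Define $K_i(x)$ as follows. Give user $i$ the input $x$, and put each other user in a set $T$ independently with probability $\eta$. Users in $T$ draw from $Q_0$, and the rest draw from $(P-\eta Q_0)/(1-\eta)$. Run the protocol and output $(\Pi,T,Y_T)$. The channel $K$ picks a uniform $i$ and outputs $(i,K_i(x))$. Both mutual information and total variation for $K$ are the averages of those for the $K_i$.

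(a) Draw all inputs from $P$, and label each user by the component used. Condition on the labels and apply Lemma 1. Take $S$ to be the users labelled by some $V_g$, and $T$ to be those labelled $Q_0$. Averaging over the labels gives
$$\sum_i\sum_gw_g\,I\big(X_i;\Pi,Y_T\mid\text{other labels},\ i\text{ has label }g\big)\le n(w\iota+\eta\beta).$$
The other labels are independent of $X_i$ and determine $T$. So each information term is at least $I(V_g;K_i)$, which proves (a).

(b) Condition on the public coins. Switch the users of cohort $r$ from $P[Q]$ to $P[Q']$ one at a time. The two hybrids adjacent to user $i$ agree unless $i$ draws from the replaced component, which has probability $\eta$.

Conditioned on that event, the two hybrids are the images of $K_iQ$ and $K_iQ'$ under one randomized map. The map keeps rounds $1,\dots,r$ and deletes from round $r$ the messages of $T$. It then generates new messages for the users of $T$ in cohort $r$, with inputs from $Q$ or $Q'$ as the hybrid prescribes. This is valid because those users took no part in earlier rounds.

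The step for user $i$ thus costs at most $\eta\,\mathrm{TV}(K_iQ,K_iQ'\mid\text{coins})$. Each user belongs to one cohort. Summing over rounds and averaging over the coins proves (b). ∎

**Lemma 3.** *Let $|\pi|+kB\le L$ and $0\le y\le B$. Draw $z\sim U_\pi$ and an independent uniform $J\in\{0,\dots,k-1\}$, and set $\ell=|\pi|+JB$. For every channel $K$,*
$$\mathbb E\,\mathrm{TV}\big(KU_{z_{\le\ell+y}},KU_{z_{\le\ell}}\big)\le\sqrt{I(U_\pi;K)/(2k)} .$$

*Proof.* For fixed $J$, the expected KL divergence between these two laws is $I(z_{(\ell,\ell+y]};K(z)\mid z_{\le\ell})$. By the chain rule, these $k$ quantities sum to at most $I(U_\pi;K)$. Apply Pinsker's and Jensen's inequalities. ∎

We also use two elementary estimates. For $\tau\ge1$ and $N\ge1$,
$$\Pr[\mathrm{Bin}(n,8\tau/n)<\tau]\le e^{-3\tau}<0.05,\qquad\sum_{\ell\ge0}\min\{1,N2^{-\ell}\}\le\log_2N+3. \tag{1}$$

### A.1 Proof of Theorem 2

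Apply Lemma 2 with $P=Q_0=V_1=U$, $\eta=8\tau/n\le1/2$ and $w=1-\eta$. This gives
$$I(U;K)\le\kappa:=\iota+32\tau m\ln n/n. \tag{2}$$
Draw $z\sim U$ and a uniform $\ell\in\{0,\dots,L-1\}$. Put $\pi=z_{\le\ell}$ and $a=z_{\ell+1}$. Let $E$ be the event that the output contains $\pi a$ but not its sibling $\pi\bar a$.

Suppose the inputs come from $P[U_{\pi a}]$. By (1), $c(\pi a)\ge\tau$ except with probability $0.05$. Also by (1), $c(\pi\bar a)=0$ except with probability $(\log_2n+3)/L\le0.05$. The two accuracy requirements then give $\Pr[E]\ge0.7$.

If instead the inputs come from $P[U_\pi]$, then $a$ is independent of $\pi$ and the output, so $\Pr[E]\le1/2$. Lemma 2(b) and Lemma 3, with $k=L$ and $B=y=1$, give $0.2\le8\tau\sqrt{\kappa/(2L)}$. This is $L\le800\tau^2\kappa$. ∎

### A.2 Proof of Theorem 3

The hypotheses give $\iota\le3$, $\beta\le2n/\sqrt L$ and $n\ge\sqrt L$. The case $R=1$ follows from Theorem 2. Let $R\ge2$ and $u=2^{21}\tau$, and suppose for contradiction that $u^{2^R}\le L$.

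**Parameters.** Define masses and block lengths by
$$\mu_{R-j}=2^{-18}16^{-j}u^{2^j}\quad(0\le j<R),\qquad\mu_0=\mu_1,$$
$$B_{R-j}=u^{2^j}\quad(1\le j<R),\qquad B_R=1 .$$
Put $k_1=\lfloor L/B_1\rfloor$ and $k_r=B_{r-1}/B_r$ for $r\ge2$. Then $\mu_R=8\tau$, $k_R=u^2$, and $k_{R-j}\ge u^{2^j}$ for $1\le j<R$.

Since $\mu_r\ge2\mu_{r+1}$ for $1\le r<R$, the tail masses satisfy
$$N_r:=\sum_{t>r}\mu_t\le2\mu_{r+1}\qquad(0\le r<R).$$
Let $G=\lfloor n/(6\mu_1)\rfloor$. As $\mu_1\le2^{-18}16^{1-R}\sqrt L$, we have $G\ge n/(12\mu_1)$.

**The hard distribution.** Create $G$ independent groups. Each group draws, independently:

- a uniform word $z$;
- uniform digits $J_r\in\{0,\dots,k_r-1\}$ for $r=1,\dots,R$;
- a uniform *depth* $s\in\{0,\dots,R\}$.

Set $\ell_r=\sum_{t\le r}J_tB_t$, $\pi_r=z_{\le\ell_r}$ and $a=z_{\ell_R+1}$. *Level* $t$ of the group is the distribution $U_{\pi_t}$ if $t<R$, and $U_{\pi_Ra}$ if $t=R$.

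The input distribution $P$ gives weight $\mu_t/n$ to each level $t\le s$ of each group. The remaining weight, which is at least $1/2$, goes to a *filler* component $U$.

From now on, symbols without a group index refer to group 1. Let $P_s$ be $P$ with the depth of group 1 set to $s$. Let $\mathcal H_r(P,P')$ be the law of the transcript through round $r$ when cohort $r$ draws from $P'$ and earlier cohorts draw from $P$. Write $\mathcal H_r(P)=\mathcal H_r(P,P)$. Let $d(\cdot,\cdot)$ denote total variation distance averaged over all parameters other than the depth of group 1.

**Step 1: a typical group is private.** Fix $r\in\{1,\dots,R\}$ and apply Lemma 2 to $P$. Let $Q_0=U$ be a portion of the filler of weight $\eta=N_{r-1}/n$. Let the $V_g$ be level $r-1$ of those groups whose depth is exactly $r-1$. Since $N_{r-1}\le2\mu_{r-1}$, part (a) gives
$$\sum_{g:\,s_g=r-1}I(V_g;K)\le\iota\cdot\#\{g:s_g=r-1\}+2\beta .$$
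The groups are exchangeable, and $K$ depends on them only through $P$. Taking expectations yields
$$\mathbb E\big[I(U_{\pi_{r-1}};K)\mid s=r-1\big]\le\iota+\frac{2(R+1)\beta}{G}\le3+48(R+1)2^{-18}16^{1-R}\le4 .$$

Given $s=r-1$, the channel $K$ does not depend on $J_r,\dots,J_R$ or on the bits of $z$ after position $\ell_{r-1}$. For $t\ge r$, the prefix defining level $t$ extends $\pi_r$ by at most $B_r$ bits. The number of extra bits depends only on $J_{r+1},\dots,J_R$. Lemma 3 and Jensen's inequality give
$$\mathbb E\,\mathrm{TV}\big(K(\text{level }t),KU_{\pi_r}\big)\le\sqrt{2/k_r}. \tag{3}$$

**Step 2: a round advances one level.** Let $r=R-j$ with $1\le j<R$, and let $s\ge r$. We claim that
$$d\big(\mathcal H_r(P_{r-1},P_s),\mathcal H_r(P_{r-1},P_r)\big)\le4^{-j}/8. \tag{4}$$

Let $P_s'$ be $P_s$ with levels $r+1,\dots,s$ of group 1 replaced by $U_{\pi_r}$. Both $P_s$ and $P_s'$ have the form $P_{r-1}[Q]$. By Lemma 2(b), convexity and (3), replacing $P_s$ by $P_s'$ in cohort $r$ costs at most
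$$N_r\sqrt{2/k_r}\le2^{-12}16^{-j}.$$
Here we used $N_r\le2^{-13}16^{-j}u^{2^{j-1}}$.

Next, $P_s'$ is obtained from $P_r$ by moving weight at most $N_r/n$ from the filler to level $r$. The $\chi^2$ divergence between the two distributions of component labels is at most
$$(N_r/n)^2(n/\mu_r+2)\le2N_r^2/(n\mu_r).$$
For a cohort of at most $n$ users, the KL divergence is therefore at most $2N_r^2/\mu_r$. By Pinsker's inequality, replacing $P_s'$ by $P_r$ costs at most $N_r/\sqrt{\mu_r}\le4^{-j}/16$. Adding the two costs proves (4).

**Step 3: induction on rounds.** Let $e_r=\max_{s\ge r}d(\mathcal H_r(P_s),\mathcal H_r(P_r))$, so that $e_0=0$. For $1\le r<R$ and $s\ge r$, consider the sequence
$$\mathcal H_r(P_s),\quad\mathcal H_r(P_{r-1},P_s),\quad\mathcal H_r(P_{r-1},P_r),\quad\mathcal H_r(P_r).$$
The first and last steps cost at most $e_{r-1}$ each, by data processing. The middle step is (4). Hence $e_r\le2e_{r-1}+4^{r-R}/8$, and
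$$e_{R-1}\le\sum_{j\ge1}2^{j-1}4^{-j}/8=1/16 .$$

Let $P_*$ be $P_R$ with level $R$ of group 1 replaced by $U_{\pi_R}$. Lemma 2(b) and (3) with $r=R$ give
$$d\big(\mathcal H_R(P_R),\mathcal H_R(P_{R-1},P_*)\big)\le e_{R-1}+\mu_R\sqrt{2/k_R}<0.07. \tag{5}$$

**Step 4: accuracy.** Let $E$ be the event that the output contains $\pi_Ra$ but not $\pi_R\bar a$. The law $\mathcal H_R(P_{R-1},P_*)$ does not depend on $a$, so it gives $E$ probability at most $1/2$.

Under $P_R$, we have $c(\pi_Ra)\ge\tau$ except with probability $0.05$, by (1). We bound the probability that someone holds $\pi_R\bar a$ in three cases.

- Users at level $R$ of group 1 never hold it.
- Level $r$ of group 1, for $1\le r<R$, has $\mu_r\le B_r$ users in expectation. The difference $\ell_R-\ell_r$ is uniform on $\{0,\dots,B_r-1\}$. By (1), these levels contribute at most $\sum_{1\le r<R}(\log_2B_r+3)/B_r<0.001$.
- All other users have words independent of $z$, and $\ell_R$ is uniform on $k_1B_1\ge L/2$ values. By (1), they contribute at most $2(\log_2n+3)/L\le0.035$.

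So $E$ has probability at least $0.7$ under $\mathcal H_R(P_R)$. This contradicts (5). ∎

### A.3 Proof of the lower bound in Theorem 4

Let $\mathcal X$ be the set of $q$-tuples of words. Choose $P$, $\eta$ and $K$ as in Appendix A.1, so that (2) holds. For a uniform word $z$ and a uniform $J\in[q]$, let $Q$ be $U$ conditioned on entry $J$ being $z$.

The entries of a uniform tuple are independent, so their mutual informations with the output of $K$ sum to at most $\kappa$. Pinsker's inequality gives $\mathbb E\,\mathrm{TV}(KQ,KU)\le\sqrt{\kappa/(2q)}$.

Switch the cohorts from $U$ to $P[Q]$, starting with the last. The switch of cohort $r$ costs at most $\mathrm{TV}(\Pi_r(Q),\Pi_r(U))$. By Lemma 2(b), the total expected cost is at most $8\tau\sqrt{\kappa/(2q)}$.

Under $P[Q]$, the promise holds except with probability $0.05+1/64$, so the output is $z$ with probability at least $0.84$. Under $U$, that probability is at most $2^{-L}\le0.04$. Thus $0.8\le8\tau\sqrt{\kappa/(2q)}$, which is $q\le50\tau^2\kappa$. ∎

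## B Proofs of the Upper Bounds

Call a quantity *negligible* if it is at most $e^{-A\Lambda}$, where $A$ can be made as large as needed by enlarging the constants in the protocol, including the one in $\ln|\mathbb F|$. All unions below have $e^{O(\Lambda)}$ terms, with an exponent independent of $A$. The total error is therefore at most $\delta$ for a suitable $A$. We write "w.o.p." for "except with negligible probability", and $C$ for a sufficiently large constant.

Write $Z\approx_\gamma Z'$ if the DP inequality holds in both directions with multiplier $e^\gamma$ and a negligible additive term. We use four standard facts.

- **Composition [18].** If $s$ independent pairs each satisfy $\approx_\gamma$, and $\gamma\sqrt{s\Lambda}\le1$, then the two product laws satisfy $\approx_{O(\gamma\sqrt{s\Lambda})}$.
- **Split-and-mix [16, 17].** Suppose $N\ge2$ parties each split an element of $\mathbb F$ into the same number of uniform additive shares, at least $C\ln(N|\mathbb F|/\zeta)$. Any two inputs with the same sum give multisets of shares within total variation $\zeta$. We have $N\le2n$ and use $O(\Lambda)$ shares. The shares can then be simulated from $N$ and the sum with negligible error.
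- **Shifts.** Let $Z$ be $\mathrm{Poi}(\lambda)$ or $\mathrm{Bin}(\lambda,1/2)$, with $\lambda\ge C\Lambda$. If $V\in\{0,1,2\}$ is independent of $Z$, then $Z\approx_{O(\sqrt{\Lambda/\lambda})}Z+V$. Indeed, w.o.p. $Z$ is within $O(\sqrt{\lambda\Lambda})$ of its mean, where consecutive probabilities have ratio $1\pm O(\sqrt{\Lambda/\lambda})$.
- **Sampling.** If $p\le1/4$ and $pt\ge C\Lambda$, then $\mathrm{Bin}(t,p)\approx_{O(p)}\mathrm{Bin}(t+1,p)$. Indeed, the likelihood ratio at $y$ is $(1-p)/(1-y/(t+1))$, and w.o.p. $y\le2p(t+1)$ under both laws.

Let $c_r(v)$ be the count of $v$ in cohort $r$. By Chernoff's bound, w.o.p.
$$c_r(v)=c(v)/R\pm O\big(\sqrt{c(v)\Lambda/R}+\Lambda\big)\quad\text{for all }v\text{ and }r. \tag{6}$$
In particular, if any one of $c_1(v),\dots,c_R(v),c(v)/R$ is at least $C\Lambda$, then all are within a factor $2$ of each other. Since (6) holds for all strings at once, it applies to strings chosen adaptively.

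For privacy, say that user $i$ is *muted* if they send only the data-independent Poisson noise defined below. The muted execution is the same for any two datasets that differ at $i$. It therefore suffices to show that muting changes the transcript by $\approx_{\varepsilon/2}$.

Rounds before the round of $i$ are unaffected by muting, and later rounds are post-processing. So it suffices to prove this for the round of $i$, conditionally on the coins and history, outside a negligible set of these. We call a round *private* if this holds.

### B.1 The subroutines

**Estimate($k$).** Suppose the cohort has $N\ge1$ users. (For an empty cohort, set $\hat c=0$.) Use $\lceil C_1\Lambda\rceil$ rows, each with a fresh public hash function into $2kN$ buckets. A user sends the pair (row, bucket) once for each bucket hit by their strings. They also send $\mathrm{Poi}(\lambda/N)$ copies of every pair, where $\lambda=Ck\Lambda^3/\varepsilon^2$. The estimate $\hat c(v)$ is the smallest count among the buckets of $v$, minus $\lambda$.

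**Lemma 4.** *Estimate($k$) is private and uses $O(k^2\Lambda^4/\varepsilon^2)$ expected messages per user. For each fixed $v$, w.o.p. $\hat c(v)$ is within $\Delta_k=\Theta(\sqrt k\Lambda^2/\varepsilon)$ of the number of cohort users supplying $v$.*

*Proof.* The counters have independent $\mathrm{Poi}(\lambda)$ noise. Muting shifts $O(k\Lambda)$ of them by one, so the privacy loss is $O(\sqrt{k\Lambda^3/\lambda})\le\varepsilon/2$.

In each row, the bucket of $v$ contains no other supplied string with probability at least $1/2$. So w.o.p. some row has no collision. Also w.o.p., every noise variable is within $O(\sqrt{\lambda\Lambda})$ of $\lambda$, and we take this bound as $\Delta_k$. Finally, a user sends at most $k+2k\lambda$ messages per row in expectation. ∎

**Discover($k$).** Run Estimate($k$), and call $v$ *approved* if $\hat c(v)\ge2\Delta_k$. In the next round, each user sends each of their approved strings in the clear, independently with probability $p=\varepsilon/(C\sqrt{k\Lambda})$.

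**Lemma 5.** *Suppose that every supplied string $v$ is supplied by all $c(v)$ of its holders. Then both rounds of Discover($k$) are private. It lists only supplied strings, and w.o.p. lists all those with $c(v)\ge6R\Delta_k$.*

*Proof.* Assume (6) and the accuracy in Lemma 4. An approved string has at least $\Delta_k$ holders in the first cohort, and hence at least $\Delta_k/2$ in the second. We have $p\Delta_k=\Omega(\Lambda^{3/2})$, with as large a constant as needed. So the sampling fact applies to the number of copies received. Muting affects at most $k$ of these independent numbers, for a total loss of $O(p\sqrt{k\Lambda})\le\varepsilon/2$.

A string with $c(v)\ge6R\Delta_k$ has at least $3\Delta_k$ holders in the first cohort. It is approved, and w.o.p. someone sends it. ∎

The upper bound in Theorem 4 is Lemma 5 with two random cohorts and $k=q$, where $c(v)$ counts the holders of the word $v$.

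**Lemma 6.** *Suppose the sides of a gate of capacity $d$ are jammed $n_0$ and $n_1$ times. The law of the matrix depends only on $(d,n_0,n_1)$. If $n_0,n_1<d$, the gate is open. Otherwise the matrix is within total variation $2/|\mathbb F|$ of uniform, and the gate is open with probability at most $4/|\mathbb F|$.*

*Proof.* The first claim is immediate. If $n_0,n_1<d$, choose for each side $s$ a nonzero $y_s\in\mathbb F^d$ orthogonal to all vectors $\alpha$ used on that side. Then $y_0\otimes y_1$ lies in the left kernel.

If $n_s\ge d$, the first $d$ vectors $\alpha$ on side $s$ form a basis, except with probability at most $\sum_{i\ge1}|\mathbb F|^{-i}\le2/|\mathbb F|$. The map from their $d$ matrices $W$ to their total contribution is then a bijection, so the sum is uniform. A uniform square matrix is singular with probability at most $2/|\mathbb F|$. ∎

### B.2 The refinement step

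**Lemma 7.** *Let $M\ge\Gamma^2$ and $R=O(\Lambda)$. Suppose that w.o.p. $\mathcal T$ contains every prefix of count at least $M$. Then all four rounds of Refine($\mathcal T,M$) are private, and only held prefixes are added. W.o.p. the new trie contains every prefix of count at least $M'=\Gamma\sqrt M$.*

*Proof.* Rounds 1, 3 and 4 are private by Lemmas 4 and 5. Lemma 5 applies because all holders of a supplied prefix have the same exit, and hence the same marked lengths. It also shows that only held prefixes are added. Note that $\theta\le M$.

**Calibration.** Fix an exit $g$. We may assume $c(g)<M$. Call the users of round 2 with exit $g$ its *members*. If there are $t$ members, the number of contributions is $N=t+\mathrm{Bin}(t,1/2)$. By (6), Lemma 4 and Chernoff's bound, w.o.p.
$$|N-\tfrac32\hat c(g)|=O(\sqrt{M\Lambda}+\Delta_1)\le\theta/2 .$$
Consequently, with or without any one member,
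$$\theta\le N-d_g\le3\theta. \tag{7}$$
If $g$ is active, then $N\ge2\theta$, so there are at least $\theta$ members even after one is muted.

Call a test for $(a,b]$ *clean* if $h$ is injective on the members' prefixes of length $a$. Tests are unclean independently, each with probability at most $M^2/H$. The expected number of unclean tests is at most one, so w.o.p. there are $O(\Lambda)$ of them.

**Privacy of round 2.** If user $i$ has no active exit, muting changes nothing. Otherwise let $g$ be their exit. Call a gate *live* if each side is assigned at least $\theta$ members other than $i$.

A gate that is not live has a side with at most $\theta$ abstainers, counting $i$. By (7), that side is jammed at least $d_g$ times. By Lemma 6 and split-and-mix, the messages tagged $g$ can therefore be simulated from $N$ and the abstention counts of the live gates, with negligible error. The simulator is the same whether or not $i$ is muted.

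When $i$ is muted, these variables are independent. Up to a constant shift, each is $\mathrm{Bin}(\lambda,1/2)$ for some $\lambda\ge\theta$. User $i$ adds $1$ or $2$ to $N$. Independently, they add $0$ or $1$ to one count in each live gate to which they are assigned.

We count those gates. Let $x$ be the word of $i$. If the gate of $i$ in a clean test for $(a,b]$ is live, then at least $\theta$ members hold $x_{\le a}$ but not $x_{\le b}$. For disjoint intervals, these sets of members are disjoint. So this happens for at most $M/\theta$ intervals of each scale.

There are $O(\Lambda)$ scales, $O(\Lambda)$ tests per interval and $O(\Lambda)$ unclean tests. Hence $i$ shifts $s=O(\Lambda^2M/\theta)$ variables. The privacy loss is
$$O\big(\sqrt{\Lambda/\theta}\cdot\sqrt{s\Lambda}\big)=O\big(\Lambda^2\sqrt M/\theta\big)\le\varepsilon/2$$
for $C_2$ large enough.

**Number of marks.** W.o.p. every open gate has abstainers on both sides. In a clean test, this means that two members agree up to position $a$ and differ by position $b$. The number of distinct member prefixes then increases across $(a,b]$. This can happen for at most $M$ intervals of each scale. Including unclean tests, there are $O(\Lambda M)$ marks, so none is discarded when $C_3$ is large.

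**Discovery.** Let $v\notin\mathcal T$ have $c(v)\ge M'$, and let $g$ be the common exit of its holders. Let $S=O(\Lambda)$ be the number of scales. By (6), at least $M'/(2R)$ members hold $v$. For $C_4$ large, this is at least $64S\theta$. By (7), $\theta\le d_g\le N\le2M$, so $g$ is active.

Partition $(|v|,L]$ into at most $S$ consecutive dyadic intervals, and process them in order, starting with $w=v$. At interval $(a,b]$, the current string $w$ has length $a$. Consider the extension of $w$ of length $b$ held by the most members. If it misses at most $32\theta$ of the members holding $w$, replace $w$ by it and continue. Otherwise stop.

The final $w$ extends $v$ and is held by at least $M'/(2R)-32S\theta\ge M'/(4R)$ members. We claim that w.o.p. $|w|$ is marked. This is clear if $|w|=L$.

Otherwise we stopped at an interval $(a,b]$. Sort the length-$b$ extensions of $w$ by decreasing number of members, and deal them alternately into two piles. More than $32\theta$ members lie outside the largest extension, so each pile has at least $16\theta$ members.

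In a given test, $\sigma$ sends at least half the members of the first pile to side $0$ with probability at least $1/2$, by symmetry. Independently, the same holds for the second pile and side $1$. So w.o.p. some test assigns at least $8\theta$ members to each side of gate $h(w)$. Then w.o.p. more than $3\theta$ members abstain on each side. By (7) and Lemma 6, the gate is open, and $a=|w|$ is marked.

Finally, (6) gives $c(w)\ge M'/8$. Since $6R\Delta_k=O(\Lambda^{7/2}\sqrt M/\varepsilon)$, this is at least $6R\Delta_k$ for $C_4$ large. By Lemma 5, $w$ is listed, so $v$ is added to the trie. A union bound over $v$ completes the proof. ∎

### B.3 Proof of Theorem 1

The first round is private by Lemma 4. W.o.p. its estimates are accurate for all $O(nL)$ children of held prefixes. The initial trie then contains only held prefixes. It contains every $v$ with $c_1(v)>2\Delta_L$, because all ancestors of such a $v$ satisfy the same inequality. For $j=0$ we have $c_1=c$, which gives the claimed threshold.

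For general $j$, we have $R=O(\Lambda)$. By (6), the initial trie contains every prefix of count at least $6R\Delta_L\le\Gamma^2L^{1/2}$. Since
$$\Gamma\sqrt{\Gamma^2L^{1/2^t}}=\Gamma^2L^{1/2^{t+1}},$$
Lemma 7 applies to each call in turn. All rounds are private, and the final threshold is $\lceil\Gamma^2L^{1/2^{j+1}}\rceil$.

For communication, every call has $M\le\Gamma^2\sqrt L$. A user contributes to $O(L^2\Lambda^2M^2)$ gates. Each gate has at most $(2M)^4$ entries, and each entry takes $O(\Lambda)$ shares. Together with Lemma 4, this gives $\mathrm{poly}(L,\Lambda,1/\varepsilon)$ expected bits per user, for every word and history. ∎

## C Proof of Corollary 1

For the upper bound, apply Theorem 1 with $j=\lceil\rho\rceil$. Then $L^{1/2^{j+1}}\le\sqrt\tau$. For large $n$, the factor $O(\Lambda^8/\varepsilon^2)$ is also at most $\sqrt\tau$. The protocol has $4j+1\le4\rho+5$ rounds, and it satisfies $m\le\sqrt n$ when $c$ is small enough.

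For the lower bound, the hypotheses of Theorem 3 hold when $c\le1/2$ and $n$ is large. Since $\tau\ge2^{21}$, that theorem gives $\tau^2\ge L^{1/2^R}$. Hence $2^R\ge\ln L/(2\ln\tau)$, which is $R\ge\rho-1$. ∎
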